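\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\lcC}{\operatorname{lc}_{\C}}
\newcommand{\lcM}{\operatorname{lc}_{\M}}
\newcommand{\orderO}{\mathcal{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Complemented Variables in Linearizations of\\ Low-Degree Pseudo-Boolean Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  A pseudo-Boolean function can be linearized by monomials or, sometimes with exponentially fewer auxiliary variables, by products of possibly complemented variables.
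  We ask how much complementation saves when the degree of the function is fixed.
  For quadratic functions we determine the saving exactly.
  Products of more than three factors are never needed, and the saving is a packing number of trees of triangles.
  In particular, the linearization complexity of the cut function of a graph is its number of edges minus its maximum number of edge-disjoint triangles.
  For degree $d \geq 2$ we show that the largest possible saving is a factor of exactly $2^d-(d+3)/2$.
  As consequences, finding a smallest linearization is APX-hard already for quadratic functions, and the objective of the low autocorrelation binary sequences problem needs cubically many products, although asymptotically at least a third of its monomials can be saved.
\end{abstract}

\section{Introduction}
\label{sec_intro}

Let $f : \{0,1\}^n \to \R$ be a pseudo-Boolean function.
To optimize $f$ by integer linear programming, one writes
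\[
  f(x) = a^{\intercal}x + \beta + \sum_{i=1}^k b_i g_i(x)
\]
with Boolean functions $g_1,\dotsc,g_k$ and introduces an auxiliary variable for each of them.
Walter~\cite{Walter24} calls this a \emph{linearization} of size $k$, and calls the least $k$ that is possible with functions from a given family the \emph{linearization complexity} of $f$ for that family.
We study two of his families.
The family $\C$ consists of the products
\[
  g_{I,J}(x) = \prod_{i \in I} x_i \prod_{j \in J} (1-x_j)
\]
for disjoint $I,J \subseteq \{1,\dotsc,n\}$, and $\M \subseteq \C$ consists of the monomials $g_{I,\varnothing}$.
The corresponding complexities are denoted by $\lcC(f)$ and $\lcM(f)$.
Fortet's inequalities~\cite{Fortet60} model a member of $\C$ at the same cost as a monomial of the same length, so it is natural to compare the two numbers.

The number $\lcM(f)$ simply counts the monomials of degree at least $2$ in the multilinear polynomial of $f$.
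It can exceed $\lcC(f)$ by a factor exponential in $n$, as $\prod_{i=1}^n (1-x_i)$ shows.
This example has degree $n$, whereas many objectives in applications have degree two, three or four.
Our question is therefore the following.
\begin{quote}
  How much can complementation save for a function of fixed degree, and which functions admit a saving?
\end{quote}
The difficulty is that a linearization of a low-degree function may use arbitrarily long products whose high-degree parts cancel.

We answer the question completely for quadratic functions.
If $G=(V,E)$ is a graph and $\nu(G)$ is its maximum number of edge-disjoint triangles, then
\begin{equation}
  \lcC\Big( \sum_{\{i,j\} \in E} \pm\, x_i x_j \Big) = |E| - \nu(G) \label{eq_intro_formula}
\end{equation}
for every choice of signs.
For arbitrary real coefficients the same formula holds with triangles replaced by certain trees of triangles (Theorem~\ref{thm_formula}).
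The main step is a normal form theorem, which removes all products of four or more factors from a linearization without increasing its size (Theorem~\ref{thm_normal_form}).
For every $d \geq 2$ we also determine the largest value of $\lcM(f)/\lcC(f)$ over the nonaffine functions of degree at most $d$.
It equals $2^d - (d+3)/2$ (Theorem~\ref{thm_ratio}).

The closest earlier work is~\cite{Walter24}.
It shows that $\lcC(f) = 2^n-n-1$ for almost all real coefficient vectors, and it lists lower bound techniques for $\lcC$ and the complexity of computing or approximating $\lcC$ as open problems.
We obtain NP-hardness and APX-hardness from~\eqref{eq_intro_formula}.
A similar measure, which also charges for the affine part, is called \emph{generalized sparsity} by Chattopadhyay, Dahiya and Lovett~\cite{ChattopadhyayDL25}.
They compare its exact and approximate versions on a logarithmic scale, for monotone Boolean functions.
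In optimization, Del Pia and Khajavirad~\cite{DelPiaK24} study formulations for a given collection of complemented products, and Anthony et al.~\cite{AnthonyBCG17} minimize the number of auxiliary variables in quadratizations.
We are not aware of an earlier exact formula for $\lcC$ on quadratic functions, or of a sharp comparison with $\lcM$ at fixed degree.

\paragraph{Example.}
The identity
\begin{equation}
  x_1x_2 + x_1x_3 + x_2x_3 = x_1+x_2+x_3-1 + x_1x_2x_3 + (1-x_1)(1-x_2)(1-x_3) \label{eq_triangle_identity}
\end{equation}
replaces three monomials by two products.
It is classical, see~\cite{BorosCH90,BorosH02}, and it is also the example in~\cite{Walter24}.
It can be applied to overlapping triangles as well.
The function $3x_1x_2 + (x_1+x_2)(x_3+2x_4)$ has five monomials, and none of its triangles has three equal coefficients.
However, it is the left-hand side of~\eqref{eq_triangle_identity} plus twice the same expression in $x_1,x_2,x_4$, so four products suffice.
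We will see that, up to scaling and complementing variables, \eqref{eq_triangle_identity} is the only source of savings for quadratic functions.

\paragraph{Outline.}
Section~\ref{sec_basic} fixes notation and proves the sharp bound for degree $d$.
Section~\ref{sec_quadratic} contains the normal form, the exact formula and the hardness results for quadratic functions.
In Section~\ref{sec_labs} we turn to low autocorrelation binary sequences, and Section~\ref{sec_open} collects open problems.

\section{Basic results}
\label{sec_basic}

\paragraph{Terms.}
It is convenient to use the variables $s_i = 2x_i-1 \in \{-1,1\}$.
We identify a function with its unique multilinear polynomial in $s$, which has the same degree as its polynomial in $x$.
We write $s^S = \prod_{i \in S} s_i$, and $f \equiv f'$ if $f-f'$ is affine.
A \emph{term} is a polynomial
\[
  t = b \prod_{i \in V(t)} \big(s_i + \sigma_i(t)\big), \qquad b \in \R \setminus \{0\}, \quad \sigma_i(t) \in \{-1,1\}.
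\]
We call $V(t)$ its \emph{support}, $|V(t)|$ its \emph{width}, and $\sigma_i(t)$ its \emph{sign at $i$}.
The support, the signs and the coefficient $b$ are determined by $t$.
Since $s_i+1 = 2x_i$ and $s_i-1 = -2(1-x_i)$, the terms are exactly the nonzero multiples of members of $\C$.

For a finite list $L$ of terms, possibly with repetitions, let $|L|$ be its length and $\Sigma L$ its sum.
Then $\lcC(f)$ is the least length of a list with $\Sigma L \equiv f$.
We denote by $L_S$ the sublist of terms whose support contains $S$, and we abbreviate $L_{\{u,v\}}$ to $L_{uv}$.

\paragraph{Derivatives.}
Let $\partial_S$ denote formal differentiation with respect to all $s_i$ with $i \in S$.
If $S \subseteq V(t)$, then $\partial_S t$ is the term obtained by deleting the factors indexed by $S$.
Otherwise $\partial_S t = 0$.
Hence, if $\Sigma L \equiv f$ and $|S| \geq 2$, then
\begin{equation}
  \partial_S f = \sum_{t \in L_S} \partial_S t. \label{eq_derivative}
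\end{equation}
The next proposition uses the averaging idea by which Nisan and Szegedy~\cite{NisanS94} bound the number of variables of a low-degree Boolean function.

\begin{proposition}
  \label{thm_cover}
  Let $f$ have degree at most $d$, let $\Sigma L \equiv f$, and let $S$ satisfy $|S| \geq 2$ and $\partial_S f \neq 0$.
  Then $\sum_{t \in L_S} 2^{d-|V(t)|} \geq 1$.
\end{proposition}

\begin{proof}
  The polynomial $\partial_S f$ is nonzero and has degree at most $d-|S|$.
  If we choose one of its monomials of maximum degree and fix all other variables, the polynomial remains nonzero.
  Thus $\partial_S f$ is nonzero at a uniformly random point with probability at least $2^{|S|-d}$.
  For $t \in L_S$, the term $\partial_S t$ is nonzero with probability $2^{|S|-|V(t)|}$.
  The claim follows from~\eqref{eq_derivative} and the union bound.
\end{proof}

\paragraph{Fixed degree.}
Summing over all monomials gives the best possible comparison of the two complexities.

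\begin{theorem}
  \label{thm_ratio}
  Let $d \geq 2$.
  Every function $f$ of degree at most $d$ satisfies
  \[
    \lcM(f) \leq \Big( 2^d - \frac{d+3}{2} \Big) \lcC(f).
  \]
  Equality holds for functions of degree $d$ with arbitrarily many monomials.
\end{theorem}

\begin{proof}
  Let $L$ be a shortest list with $\Sigma L \equiv f$.
  If $\prod_{i \in S} x_i$ is a monomial of $f$ with $|S| \geq 2$, then $\partial_S f \neq 0$.
  Adding the inequalities of Proposition~\ref{thm_cover} for all these $S$ yields
  \[
    \lcM(f) \leq \sum_{t \in L} 2^d p_{|V(t)|}, \qquad \text{where} \quad p_w = 2^{-w} \sum_{j=2}^d \binom{w}{j}.
  \]
  By Pascal's rule, $p_{w+1} - p_w = 2^{-w-1} \big( w - \binom{w}{d} \big)$.
  This is nonnegative for $w \leq d$ and nonpositive for $w \geq d+1$.
  Hence $2^d p_w \leq 2^d p_{d+1} = (2^{d+1}-d-3)/2$ for all $w$, which proves the inequality.

  The function $\prod_{i=1}^{d+1} (x_i-1) - \prod_{i=1}^{d+1} x_i$ has degree $d$, is the sum of two terms, and has $2^{d+1}-d-3$ monomials of degree at least $2$.
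  So it attains equality, as does every sum of copies of it on disjoint sets of variables.
\end{proof}

For $d=2,3,4$ the factor is $3/2$, $5$ and $25/2$, respectively.
In particular, at every fixed degree the linearization by monomials approximates $\lcC$ within a constant factor.

\section{Quadratic Functions}
\label{sec_quadratic}

Averaging does not determine $\lcC$ exactly.
For $\sum_{1 \leq i<j \leq 4} x_ix_j$, Theorem~\ref{thm_ratio} gives the lower bound $4$, while the true value will turn out to be $5$.
We therefore transform linearizations directly, in the spirit of gate elimination in circuit complexity~\cite{Schnorr74}.

\paragraph{Triangle pairs.}
Let $S = \{u,v,w\}$.
A \emph{triangle pair} on $S$ consists of two terms with support $S$, opposite coefficients, and opposite signs at all three indices.
Its sum is
\begin{equation}
  b\prod_{i \in S} (s_i+\sigma_i) - b\prod_{i \in S} (s_i-\sigma_i)
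  = 2b \big( \sigma_w s_us_v + \sigma_v s_us_w + \sigma_u s_vs_w + \sigma_u\sigma_v\sigma_w \big). \label{eq_triangle_pair}
\end{equation}
The three quadratic coefficients have the same absolute value.
Conversely, any three nonzero numbers with the same absolute value arise in this way.
A list is \emph{plain} if it can be partitioned into triangle pairs and terms of width $2$.

\paragraph{Eliminating a pair of indices.}
If all terms of a list $A$ contain $i$ in their supports, let $\sigma_i(A) = \sum_{t \in A} \sigma_i(t)$.
The \emph{imbalance} of a list $L$ at two distinct indices $u,v$ is
\[
  \delta_{uv}(L) = \frac{|\sigma_u(L_{uv})| + |\sigma_v(L_{uv})|}{2}.
\]
It is an integer, because both summands in the numerator have the parity of $|L_{uv}|$.

Given $\zeta_u,\zeta_v \in \{-1,1\}$, we \emph{eliminate $(u,v)$} from $L$ as follows.
The terms outside $L_{uv}$ are kept, and each $t \in L_{uv}$ is replaced by the nonzero members of
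\begin{equation}
  \big(\sigma_v(t)-\zeta_v\big)\,(s_u+\zeta_u)\,\partial_{\{u,v\}} t
  \qquad \text{and} \qquad
  \big(\sigma_u(t)-\zeta_u\big)\,\big(s_v+\sigma_v(t)\big)\,\partial_{\{u,v\}} t. \label{eq_replacement}
\end{equation}

\begin{proposition}
  \label{thm_elimination}
  Suppose that $\Sigma L$ has degree at most $2$, and let $L'$ arise from $L$ by eliminating $(u,v)$.
  Then $\Sigma L - \Sigma L'$ is zero or a term of width $2$, and
  \[
    |L'| = |L| - \frac{\zeta_u \sigma_u(L_{uv}) + \zeta_v \sigma_v(L_{uv})}{2}.
  \]
  In particular, $|L'| = |L| - \delta_{uv}(L)$ for a suitable choice of $\zeta_u,\zeta_v$.
\end{proposition}

\begin{proof}
  We have
  \[
    (s_u+\sigma_u)(s_v+\sigma_v) - (s_u+\zeta_u)(s_v+\zeta_v) = (\sigma_v-\zeta_v)(s_u+\zeta_u) + (\sigma_u-\zeta_u)(s_v+\sigma_v).
  \]
  So the two expressions in~\eqref{eq_replacement} add up to $t - (s_u+\zeta_u)(s_v+\zeta_v)\,\partial_{\{u,v\}} t$.
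  By~\eqref{eq_derivative},
  \[
    \Sigma L - \Sigma L' = (s_u+\zeta_u)(s_v+\zeta_v)\,\partial_{\{u,v\}} \Sigma L,
  \]
  and the last factor is a constant.
  Finally, the number of nonzero expressions in~\eqref{eq_replacement} is $1 - (\zeta_u\sigma_u(t) + \zeta_v\sigma_v(t))/2$.
\end{proof}

\paragraph{A normal form.}
If the imbalance is positive, an elimination shortens the list by enough to pay for the term of width $2$ that it splits off.
If the imbalance is zero, an elimination leaves the length unchanged, but the free choice of $\zeta_u,\zeta_v$ may create a large imbalance elsewhere.
The proof of our main theorem shows that lists which resist both moves are very rigid.

\begin{theorem}
  \label{thm_normal_form}
  For every list $L$ whose sum has degree at most $2$ there is a plain list $L^\star$ with $\Sigma L^\star \equiv \Sigma L$ and $|L^\star| \leq |L|$.
  If the coefficients are rational, then $L^\star$ can be computed from $L$ in polynomial time.
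\end{theorem}

\begin{proof}
  We use induction on $k = |L|$, the case $k=0$ being trivial.
  Let $f = \Sigma L$.
  Call $L$ \emph{reducible} if there are a plain list $L^0$ and a list $L^1$ with
  \[
    f \equiv \Sigma L^0 + \Sigma L^1, \qquad |L^1| < k, \qquad |L^0| + |L^1| \leq k.
  \]
  In this case $\Sigma L^1$ has degree at most $2$, and we are done by induction.
  So assume that $L$ is not reducible.
  Then all its terms have width at least $3$, and no two of them form a triangle pair.
  By Proposition~\ref{thm_elimination}, all imbalances of $L$ vanish, that is,
  \begin{equation}
    \sigma_u(L_{uv}) = 0 \qquad \text{for all } u \neq v. \label{eq_balanced}
  \end{equation}

  \emph{Step 1: Two eliminations.}
  Let $u,v,w$ be distinct and $S = \{u,v,w\}$.
  Choose $\zeta_v$ arbitrarily, and split $L_S$ into the list $A$ of terms with $\sigma_v(t) \neq \zeta_v$ and the list $B$ of the remaining terms.
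  Choose $\zeta_u$ with $\zeta_u \sigma_u(L_S) \leq 0$, and let $L'$ arise from $L$ by eliminating $(u,v)$.
  By~\eqref{eq_balanced} we have $|L'| = k$.

  According to~\eqref{eq_replacement}, the list $L'_{uw}$ consists of the terms of $L_{uw}$ outside $L_S$ and one new term for each $t \in A$.
  This new term has support $V(t) \setminus \{v\}$, sign $\zeta_u$ at $u$, and sign $\sigma_w(t)$ at $w$.
  Using~\eqref{eq_balanced} for $(u,w)$ and $(w,u)$ we get
  \begin{equation}
    \sigma_u(L'_{uw}) = \zeta_u |A| - \sigma_u(L_S), \qquad \sigma_w(L'_{uw}) = -\sigma_w(B). \label{eq_new_sums}
  \end{equation}
  If $\delta_{uw}(L') \geq 2$, then eliminating $(u,w)$ from $L'$ leaves at most $k-2$ terms.
  The two eliminations split off at most two terms of width $2$, so $L$ would be reducible.
  Hence $\delta_{uw}(L') \leq 1$, which by~\eqref{eq_new_sums} means
  \begin{equation}
    |A| + |\sigma_u(L_S)| + |\sigma_w(B)| \leq 2. \label{eq_key}
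  \end{equation}
  This holds for every ordering $(u,v,w)$ of $S$, and $A$ may be either of the two classes into which the sign at $v$ splits $L_S$.

  \emph{Step 2: The terms containing three given indices.}
  Let $|S|=3$ and $r = |L_S| > 0$.
  We claim that one of the following holds.
  \begin{enumerate}
  \item[(i)] We have $r=2$. The two terms have the same support and opposite coefficients, and their signs differ exactly on $S$.
  \item[(ii)] We have $r=4$. The signs of any two of the terms differ at exactly two indices of $S$, and all four terms have width at least $4$.
  \end{enumerate}
  Since $\partial_S f = 0$, equation~\eqref{eq_derivative} gives $r \geq 2$.
  Taking the larger class as $A$ in~\eqref{eq_key} gives $\lceil r/2 \rceil + |\sigma_u(L_S)| \leq 2$ for every $u \in S$.
  As $\sigma_u(L_S)$ has the parity of $r$, it follows that $r \in \{2,4\}$ and that $\sigma_u(L_S) = 0$ for every $u \in S$.

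  If $r=2$, the two terms $t,t'$ thus have different signs at all indices of $S$.
  Moreover, $\partial_S t = -\partial_S t'$ by~\eqref{eq_derivative}.
  This is~(i).

  If $r=4$, both classes have size $2$, so~\eqref{eq_key} forces $\sigma_w(B) = 0$ for either class $B$.
  In other words, two terms that agree at $v$ disagree at $w$.
  Since the ordering is arbitrary, two terms agree at no more than one index of $S$.
  At each of the three indices, a given term agrees with exactly one of the three other terms.
  Therefore any two terms agree at exactly one index of $S$.

  It remains to exclude that $r=4$ and some $t \in L_S$ has width $3$.
  In that case carry out Step~1 with $\zeta_v = -\sigma_v(t)$, so that $t \in A$.
  By~\eqref{eq_new_sums} we have $|\sigma_u(L'_{uw})| = 2$ and $\sigma_w(L'_{uw}) = 0$.
  The term of $L'_{uw}$ that arises from $t$ has support $\{u,w\}$.
  Reversing its sign at $w$ changes $\Sigma L'$ only by an affine function, and it raises $\delta_{uw}(L')$ to $2$.
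  As in Step~1, $L$ would be reducible.
  This proves the claim.

  \emph{Step 3: Pairing the terms.}
  Let $t$ be a term of $L$.
  If $t$ had width $3$, then~(i) would hold for $S = V(t)$, and $L$ would contain a triangle pair.
  So $V(t)$ contains a set $Q$ of four indices.
  Since $\partial_Q f = 0$, the list $L_Q$ contains a second term $t'$.
  Let $D \subseteq Q$ be the set of indices in $Q$ at which the signs of $t$ and $t'$ differ.
  The sum of $|D \cap S|$ over the four $3$-element subsets $S$ of $Q$ equals $3|D|$, which is not $8$.
  Hence~(ii) cannot hold for all four subsets, and one of them, say $S$, satisfies~(i) with $L_S = (t,t')$.

  In particular, $V(t) = V(t')$, and the signs of $t$ and $t'$ differ exactly on $S$.
  If $V(t) \setminus S$ had two elements, then these and one element of $S$ would form a triple on which $t$ and $t'$ differ at exactly one index.
  This contradicts Step~2.
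  Therefore $V(t) = S \cup \{a\}$ for a single index $a$, and
  \[
    t + t' = (s_a + \alpha) P,
  \]
  where $\alpha \in \{-1,1\}$ and $P$ is the sum of a triangle pair on $S$.
  As $L_S = (t,t')$, no other term has the support $V(t)$.
  So $L$ is partitioned into pairs of this kind.

  \emph{Step 4: Removing the fourth factor.}
  We have shown that $f = \sum_{j=1}^{k/2} (s_{a_j} + \alpha_j) P_j$.
  By~\eqref{eq_triangle_pair}, $P_j(-s) = P_j(s)$ for all $j$.
  Since $f$ has degree at most $2$, it differs from its even part by a linear function.
  Thus
  \[
    f \equiv \frac{f(s) + f(-s)}{2} = \sum_{j=1}^{k/2} \alpha_j P_j,
  \]
  and the right-hand side is the sum of a plain list of length $k$.

  For the running time, observe that we used irreducibility only to exclude the explicit reductions described before Step~1 and in Steps~1 and~2.
  All of them can be tested in polynomial time, and if none applies, Steps~3 and~4 produce $L^\star$.
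  Each reduction shortens the remaining list.
  Every coefficient in the new list is an old coefficient multiplied by $\pm1$, $\pm2$ or $\pm4$, and the coefficients that are split off are signed sums of such numbers.
  Hence there are at most $k$ rounds, and all numbers have polynomial encoding length.
\end{proof}

\paragraph{The exact formula.}
Let $f \equiv \sum_{e \in E} c_e s^e$, where $E$ is a set of $2$-element sets and all $c_e$ are nonzero.
Let $G_f$ be the graph with edge set $E$.
The coefficient of $x_ix_j$ in $f$ is $4c_{\{i,j\}}$, so $\lcM(f) = |E|$.

A \emph{triangle tree} is a sequence $\Delta_1,\dotsc,\Delta_p$ of $p \geq 1$ triangles of $G_f$ in which each triangle after the first has exactly one edge in common with the union of its predecessors.
There is no condition on vertices.
Such a tree has $2p+1$ edges.
It is \emph{exact} if there are nonzero numbers $\lambda_{j,e}$, one for each $j$ and each edge $e$ of $\Delta_j$, such that $|\lambda_{j,e}|$ depends only on $j$ and
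\[
  c_e = \sum_{j \,:\, e \in \Delta_j} \lambda_{j,e} \qquad \text{for every edge $e$ of the tree.}
\]
Let $\nu(f)$ be the maximum number of pairwise edge-disjoint exact triangle trees.

\begin{theorem}
  \label{thm_formula}
  Every function $f$ of degree at most $2$ satisfies $\lcC(f) = \lcM(f) - \nu(f)$.
  Moreover, from a linearization over $\C$ of size $k$ with rational coefficients one can compute at least $\lcM(f) - k$ edge-disjoint exact triangle trees in polynomial time.
\end{theorem}

\begin{proof}
  By~\eqref{eq_triangle_pair}, the $2p+1$ monomials of an exact tree with $p$ triangles can be replaced by $p$ triangle pairs.
  This saves one term per tree and shows $\lcC(f) \leq |E| - \nu(f)$.

  Conversely, consider a list of length at most $k$ with sum equivalent to $f$.
  By Theorem~\ref{thm_normal_form} we may assume that it is plain.
  Let $k_2$ be its number of terms of width $2$.
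  Regard each triangle pair as a triangle in the complete graph, and call two triangle pairs adjacent if their triangles share an edge.
  Let $K$ be a connected component with $p_K$ triangle pairs.
  These can be ordered so that each triangle after the first shares at least one edge with its predecessors.
  Hence the set $E_K$ of their edges has at most $2p_K+1$ elements.
  The sets $E_K$ are pairwise disjoint.

  Let $E_K^\star$ consist of those edges in $E_K \cap E$ that are not the support of a term of width $2$.
  Every edge of $E$ is such a support or lies in some $E_K$, so
  \[
    |E| \leq k_2 + \sum_K |E_K^\star| \leq k + \sum_K \big( |E_K^\star| - 2p_K \big).
  \]
  Each summand on the right is at most $1$, so at least $|E|-k$ components have $|E_K^\star| = 2p_K+1$.
  In such a component all edges belong to $G_f$, and each triangle after the first shares exactly one edge with its predecessors.
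  Furthermore, only the triangle pairs of $K$ contribute to the coefficients $c_e$ with $e \in E_K$.
  By~\eqref{eq_triangle_pair}, the component is an exact triangle tree.
  Thus $\nu(f) \geq |E|-k$, and the trees are found in polynomial time.
\end{proof}

\begin{corollary}
  \label{thm_unit}
  Let $f$ have degree at most $2$.
  \begin{enumerate}
  \item
    We have $\lcC(f) \geq |E| - \nu(G_f)$, with equality if all $c_e$ have the same absolute value.
  \item
    If no triangle of $G_f$ has two edges whose coefficients have the same absolute value, then $\lcC(f) = \lcM(f)$.
  \end{enumerate}
\end{corollary}

\begin{proof}
  Every triangle tree contains a triangle, so $\nu(f) \leq \nu(G_f)$.
  If all $|c_e|$ are equal, then every triangle is an exact tree.
  For the second statement, note that the last triangle of an exact tree has two edges that lie in no other triangle of the tree.
  Their coefficients have the same absolute value.
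\end{proof}

The first statement gives~\eqref{eq_intro_formula} and applies to the cut function $\sum_{\{i,j\} \in E} (x_i+x_j-2x_ix_j)$ of every graph.
For instance, for $n \geq 3$ we have $\lcC(\sum_{i<j} x_ix_j) = n(n-1)/3$ if and only if there is a Steiner triple system on $n$ points.

\paragraph{Computational complexity.}
We assume that $f$ is given by its list of monomials with integer coefficients.
Caprara and Rizzi~\cite{CapraraR02} proved that finding a maximum set of edge-disjoint triangles is APX-hard on graphs of maximum degree $5$, and NP-hard on planar graphs of maximum degree $5$.

\begin{corollary}
  \label{thm_hardness}
  The following hold for quadratic functions.
  \begin{enumerate}
  \item
    Finding a smallest linearization over $\C$ is APX-hard, even if all coefficients equal $1$ and $G_f$ has maximum degree $5$.
    Computing $\lcC(f)$ is NP-hard even if, in addition, $G_f$ is planar.
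  \item
    Deciding whether $\lcC(f) < \lcM(f)$ is NP-hard.
  \end{enumerate}
\end{corollary}

\begin{proof}
  Let $G$ have maximum degree at most $5$.
  Delete all edges that lie in no triangle, let $E$ be the remaining edge set, and put $f = \sum_{\{i,j\} \in E} x_ix_j$.
  Then $\lcC(f) = |E| - \nu(G)$, which proves NP-hardness in the planar case.
  Every edge lies in at most four triangles, and every triangle shares an edge with a fixed maximum packing.
  So there are at most $9\nu(G)$ triangles outside that packing, and each has at most two edges outside it.
  This gives $|E| \leq 21\nu(G)$ and $\lcC(f) \leq 20\nu(G)$.
  By Theorem~\ref{thm_formula}, a linearization of size $\lcC(f) + \eta$ yields $\nu(G) - \eta$ edge-disjoint triangles in polynomial time.
  We have thus described an L-reduction.

  For the second statement we reduce from \textsc{Partition}~\cite{Karp72}, which asks whether positive integers $a_1,\dotsc,a_m$ can be signed so that they sum to zero.
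  Let $M = 1 + 2\sum_i a_i$.
  Take an edge with coefficient $M \sum_{i=1}^m 5^i$.
  For each of the $2m$ numbers $5^iM \pm a_i$, add a vertex and join it to both ends of that edge by two edges with this number as coefficient.
  Every nonempty set of triangles of this graph is a triangle tree.
  An exact one exists if and only if there are $\gamma_i^+,\gamma_i^- \in \{-1,0,1\}$ with
  \[
    M \sum_{i=1}^m (\gamma_i^+ + \gamma_i^- - 1)\, 5^i + \sum_{i=1}^m (\gamma_i^+ - \gamma_i^-)\, a_i = 0.
  \]
  The second sum has absolute value less than $M$, so both sums must vanish.
  Since $|\gamma_i^+ + \gamma_i^- - 1| < 5$, the first vanishes exactly if $(\gamma_i^+,\gamma_i^-) \in \{(1,0),(0,1)\}$ for all $i$.
  The vanishing of the second sum is then the \textsc{Partition} condition.
\end{proof}

\section{Application to Low Autocorrelation Binary Sequences}
\label{sec_labs}

The low autocorrelation binary sequences problem~\cite{Bernasconi87} asks to minimize the quartic function
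\[
  f_N = \sum_{h=1}^{N-1} \Big( \sum_{j=1}^{N-h} s_j s_{j+h} \Big)^2.
\]
Walter~\cite{Walter24} shows that $f_N$ has $\Theta(N^3)$ monomials and linearizes it with $\orderO(N^2)$ more general Boolean functions.
Based on computations for $N \leq 6$, he expects little gain from complementation.
Theorem~\ref{thm_ratio} confirms this for the order of magnitude.
There is nevertheless a gain by a constant factor.

\begin{theorem}
  \label{thm_labs}
  We have $\lcM(f_N) = N^3/4 + \orderO(N^2)$ and
  \[
    \frac{N^3}{21} - \orderO(N^2) \leq \lcC(f_N) \leq \frac{N^3}{6} + \orderO(N^2).
  \]
\end{theorem}

\begin{proof}
  Call a set of four integers $a<b<c<e$ with $a+e = b+c$ a \emph{quadruple}.
  Expanding the squares shows that $f_N$ is the sum of $4s^Q$ over all quadruples $Q \subseteq \{1,\dotsc,N\}$, plus a polynomial of degree at most $2$.

  Consider any set $W$ of $w$ integers.
  It has $w-\ell$ pairs $a<e$ with exactly $\ell-1$ elements of $W$ between them.
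  Each such pair forms the two extreme elements of at most $\lfloor (\ell-1)/2 \rfloor$ quadruples in $W$.
  So $W$ contains at most
  \[
    q_w = \sum_{\ell=1}^{w-1} (w-\ell) \Big\lfloor \frac{\ell-1}{2} \Big\rfloor \leq \frac12 \binom{w}{3}
  \]
  quadruples, and an interval contains exactly $q_w$.
  Note that $q_N = N^3/12 + \orderO(N^2)$.

  In the $x$-variables, $f_N$ has $q_N$ quartic monomials.
  Its cubic monomials correspond to the triples that lie in a quadruple, because all contributions to their coefficients are negative.
  A triple $a<b<c$ with $2b \neq a+c$ lies in the quadruple $\{a,b,a+c-b,c\}$.
  Hence $\lcM(f_N) = q_N + \binom{N}{3} + \orderO(N^2) = N^3/4 + \orderO(N^2)$.

  For the upper bound, observe that $\prod_{i \in Q} (s_i+1) + \prod_{i \in Q} (s_i-1) - 2s^Q$ has degree $2$.
  Using two terms per quadruple and one term per remaining quadratic monomial gives
  \begin{equation}
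    \lcC(f_N) \leq 2q_N + \binom{N}{2}. \label{eq_labs_upper}
  \end{equation}

  For the lower bound let $\Sigma L \equiv f_N$.
  Adding the inequalities of Proposition~\ref{thm_cover} over all quadruples gives $q_N \leq \sum_{t \in L} 2^{4-|V(t)|} q_{|V(t)|}$.
  We have $q_w = 0$ for $w \leq 3$ and $(q_4,q_5,q_6,q_7) = (1,3,7,13)$.
  For $w \geq 8$ we have $2^{4-w} q_w \leq 2^{3-w} \binom{w}{3} \leq 7/4$.
  Thus $2^{4-w} q_w \leq 7/4$ for all $w$, and $|L| \geq 4q_N/7$.
\end{proof}

The gain already appears for $N=4$.
The function $f_4 = 6 + 2s_1s_3 + 2s_2s_4 + 4s_1s_2s_3s_4$ has $11$ nonlinear monomials in $x$, whereas~\eqref{eq_labs_upper} gives a linearization with $8$ products of at most four factors.
This differs from the computational finding in~\cite{Walter24} that monomials are optimal for $N \in \{3,4,5,6\}$.

\section{Open Problems}
\label{sec_open}

\paragraph{Width at higher degree.}
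For degree $d=2$, Theorem~\ref{thm_normal_form} shows that terms of width at most $d+1$ suffice.
This fails for $d=4$.
Let $f = P_1P_2$, where $P_1$ and $P_2$ are sums of triangle pairs on disjoint triples.
Then $f$ is the sum of four terms of width $6$, and it has nine quartic monomials.
A support of size $4$ contains at most one of these, and a support of size $5$ at most three.
By Proposition~\ref{thm_cover}, a linearization with terms of width at most $5$ has size at least $6$.
We do not know whether the width needed in a smallest linearization is bounded by a function of $d$, even for $d=3$.

\paragraph{Approximation.}
For quadratic functions, the best approximation ratio achievable in polynomial time is at most $3/2$ and, unless $\mathrm{P} = \mathrm{NP}$, bounded away from $1$.
Can $3/2$ be improved for arbitrary coefficients?
Must the ratio grow with the degree?

\paragraph{Low autocorrelation.}
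Theorem~\ref{thm_labs} leaves a factor of $7/2$ between the two bounds on $\lcC(f_N)$.
The correct leading constant is open, and so is the effect of the smaller linearization on the running time of a solver.

\begin{thebibliography}{99}

\bibitem{AnthonyBCG17}
M.~Anthony, E.~Boros, Y.~Crama, and A.~Gruber.
Quadratic reformulations of nonlinear binary optimization problems.
\emph{Mathematical Programming}, 162:115--144, 2017.

\bibitem{Bernasconi87}
J.~Bernasconi.
Low autocorrelation binary sequences: statistical mechanics and configuration space analysis.
\emph{Journal de Physique}, 48:559--567, 1987.

\bibitem{BorosCH90}
E.~Boros, Y.~Crama, and P.~L. Hammer.
Upper-bounds for quadratic 0--1 maximization.
\emph{Operations Research Letters}, 9:73--79, 1990.

\bibitem{BorosH02}
E.~Boros and P.~L. Hammer.
Pseudo-Boolean optimization.
\emph{Discrete Applied Mathematics}, 123:155--225, 2002.

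\bibitem{CapraraR02}
A.~Caprara and R.~Rizzi.
Packing triangles in bounded degree graphs.
\emph{Information Processing Letters}, 84:175--180, 2002.

\bibitem{ChattopadhyayDL25}
A.~Chattopadhyay, Y.~Dahiya, and S.~Lovett.
Exact versus approximate representations of Boolean functions in the De Morgan basis.
arXiv:2507.13963, 2025.

\bibitem{DelPiaK24}
A.~Del Pia and A.~Khajavirad.
Beyond hypergraph acyclicity: limits of tractability for pseudo-Boolean optimization.
arXiv:2410.23045, 2024.

\bibitem{Fortet60}
R.~Fortet.
Applications de l'alg\`ebre de Boole en recherche op\'erationnelle.
\emph{Revue Fran\c{c}aise de Recherche Op\'erationnelle}, 4:17--26, 1960.

\bibitem{Karp72}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum Press, 1972.

\bibitem{NisanS94}
N.~Nisan and M.~Szegedy.
On the degree of Boolean functions as real polynomials.
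\emph{Computational Complexity}, 4:301--313, 1994.

\bibitem{Schnorr74}
C.~P. Schnorr.
Zwei lineare untere Schranken f\"ur die Komplexit\"at Boolescher Funktionen.
\emph{Computing}, 13:155--171, 1974.

\bibitem{Walter24}
M.~Walter.
The binary linearization complexity of pseudo-Boolean functions.
\emph{Open Journal of Mathematical Optimization}, 5, article no.~6, 2024.
arXiv:2301.06207.

\end{thebibliography}

\end{document}
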